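# Mean transition probabilities of a biased Gaussian Hamiltonian: the first order envelope holds at all times, up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H=H_0+W$, where $H_0$ is an arbitrary deterministic $N\times N$ Hamiltonian and $W$ is a GOE or GUE matrix with off-diagonal variance $v$. According to first order perturbation theory, the mean transition probability between two eigenstates of $H_0$ whose energies differ by $\Delta>0$ stays below $4v/\Delta^2$. We prove that the exact mean probability stays below $Cv/\Delta^2$ at all times, with $C$ an absolute constant. No condition is placed on $N$, on $v$ or on the spectrum of $H_0$. For times $o(\Delta/v)$ we obtain the optimal constant $4+o(1)$. The proof combines an exact relation between fourth order moments of the eigenvector overlaps with a two weight estimate for the Hilbert transform.

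## I. Introduction

Can the other levels of a quantum system help it to make a transition which does not conserve the unperturbed energy? Let $|\phi_n\rangle$ and $|\phi_m\rangle$ be eigenvectors of $H_0$ whose energies differ by $\Delta>0$, and add a random interaction $W$ with $\mathbb E|W_{nm}|^2=v$. To lowest order in $W$,

$$p_{nm}(t):=\mathbb E\,|\langle\phi_n|e^{-it(H_0+W)}|\phi_m\rangle|^2\;\approx\;\frac{4v}{\Delta^2}\sin^2\frac{\Delta t}{2}.$$

This formula ignores the other $N-2$ levels, and its derivation breaks down once the initial state has decayed. In the random matrix model of thermalisation [1], $W$ mixes very many levels, and one might expect indirect paths to transfer much more probability in the long run.

Deterministic methods give bounds on the amplitude which are uniform in time and of order $\|W\|/\Delta$ (see [2] and references therein). Since $\|W\|^2$ is of order $Nv$, they miss the first order probability by a factor $N$. On the probabilistic side, relaxation after the limit $N\to\infty$ is well understood [3,4], and the late time occupation of one level coupled to a chaotic bath has been computed by field theory [5].

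Eigenvector profiles are known for regular bare spectra [6,7]. Recently, Cipolloni, Erdős and Henheik [8] obtained local laws, overlap bounds and eigenstate thermalisation for essentially arbitrary $H_0$ and Wigner $W$, up to factors $N^\xi$. Their results control the moduli of individual overlaps, and the resolvent above the scale of the level spacing. At late times, however, $p_{nm}(t)$ depends on cancellations between individual eigenvectors. Estimates which are uniform in $H_0$ and lose no such factors are known for eigenvalue counting functions and inverse norms [9]. We know of none for the dynamics.

The question is suggested by the work of Ithier and Ascroft [10], who calculated approximately the fourth order overlap moments governing $p_{nm}(t)$. Their formula is non perturbative, yet its denominator contains the *bare* energy difference $\Delta$, with no shift and no width.

In this article, we show that the bare denominator controls the dynamics forever. For GOE or GUE interactions and every $H_0$,

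$$\sup_{t\in\mathbb R}\,p_{nm}(t)\le C\,\frac{v}{\Delta^2},\tag{1}$$

where $C$ is an absolute constant. The same bound holds when $e^{-itH}$ is replaced by any function of $H$ bounded by one. Rotational invariance of $W$ is not enough for this, as a counterexample will show.

In Sec. II we set up the framework, derive an exact form of the formula of [10], and obtain the optimal constant for $t\ll\Delta/v$. In Sec. III we prove (1) and deduce a bound on the leakage out of an energy shell.

## II. Analytical framework for the transition probabilities

### A. Hypotheses

#### 1. Bare Hamiltonian and interaction

Let $H_0|\phi_a\rangle=\epsilon_a|\phi_a\rangle$ for $a=1,\dots,N$, and $U_t=e^{-itH}$ with $H=H_0+W$. Entries and transposes refer to the bare basis, and $e_{ab}=|\phi_a\rangle\langle\phi_b|$. The Hermitian matrix $W$ is centered Gaussian, with

$$\mathbb E[W_{ab}W_{cd}]=v\,(\delta_{ad}\delta_{bc}+\kappa\,\delta_{ac}\delta_{bd}).$$

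Here $\kappa=0$ for the GUE. For the GOE, $\kappa=1$, and both $H_0$ and the $\phi_a$ are real. In the notation of [10], $v=\sigma_w^2/N$. The letter $C$ denotes absolute constants which may change from line to line.

#### 2. The randomness which is used

We fix $n$ and $m$ and set

$$\Delta=\epsilon_n-\epsilon_m>0,\qquad \eta=v/\Delta .$$

Let $H'$ be $H$ with the rows and columns $n,m$ removed. Up to the end of the proof of the Theorem, **$H'$ is an arbitrary fixed Hermitian matrix**, real if $\kappa=1$, and $\mathbb E$ averages only over the entries in those two rows and columns. All estimates are uniform in $H'$, so a further average gives them for the full ensembles.

#### 3. Link with the overlaps

Let $\lambda_i$ be the distinct eigenvalues of $H$ in increasing order, and $q_i$ the spectral projectors. For a simple spectrum, $q_i=|\psi_i\rangle\langle\psi_i|$. We put

$$P_{ai}=(q_i)_{aa},\qquad Q_{ij}=(q_i)_{nm}(q_j)_{mn},\qquad \lambda_{ij}=\lambda_i-\lambda_j,\qquad f_i=f(\lambda_i).$$

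The $Q_{ij}$ are the products of four overlaps studied in [10], and $|f(H)_{nm}|^2=\sum_{ij}f_i\bar f_jQ_{ij}$. Since $q_i\ge0$,

$$|Q_{ij}|\le\tfrac12\,(P_{ni}P_{mj}+P_{nj}P_{mi}).\tag{2}$$

We write $\mathbb E_\lambda$ for the conditional expectation given the spectrum of $H$, multiplicities included.

### B. Calculation tools

#### 1. Decoupling formulas

A GOE or GUE matrix can be written $\sqrt v\sum_\alpha\zeta_\alpha B_\alpha$, with independent standard real Gaussians $\zeta_\alpha$. Each $B_\alpha$ is a real multiple of $e_{aa}$, of $e_{ab}+e_{ba}$ or, for the GUE, of $i(e_{ab}-e_{ba})$. For any matrix $X$,

$$\sum_\alpha B_\alpha XB_\alpha=\operatorname{Tr}X+\kappa X^T,\qquad \sum_\alpha \operatorname{Tr}(XB_\alpha)B_\alpha=X+\kappa X^T.\tag{3}$$

Let $\partial_Y$ be the derivative with respect to $H$ in the direction $Y$, extended complex linearly in $Y$, and let $\partial_\alpha=\partial_{B_\alpha}$. For a matrix function $X(H)$ which vanishes outside the rows and columns $n,m$, define

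$$\mathcal D(X)=\operatorname{Tr}(WX)-v\sum_\alpha\operatorname{Tr}(B_\alpha\partial_\alpha X).$$

Suppose that $X$ and a scalar function $F$ are smooth, with derivatives of polynomial growth. Gaussian integration by parts, applied once and twice respectively, gives

$$\mathbb E[\mathcal D(X)F]=v\,\mathbb E[\partial_{X+\kappa X^T}F],\tag{4}$$

$$\mathbb E|\mathcal D(X)|^2=v\,\mathbb E\sum_\alpha|\operatorname{Tr}B_\alpha X|^2+v^2\,\mathbb E\sum_{\alpha,\beta}\operatorname{Tr}(B_\beta\partial_\alpha X)\,\overline{\operatorname{Tr}(B_\alpha\partial_\beta X)}.\tag{5}$$

These are the decoupling formula used in [10,11] and the isometry formula for the Gaussian divergence [12]. If $\alpha$ belongs to the block $H'$, then $\operatorname{Tr}B_\alpha X$ vanishes identically. The sums may therefore run over all indices, although $H'$ is fixed.

#### 2. An exact loop equation for the fourth order moments

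**Proposition 1.** *For both ensembles and all $i\ne j$, almost surely,*

$$\boxed{\;\mathbb E_\lambda Q_{ij}=-\frac{v}{\Delta}\,\frac{\mathbb E_\lambda[P_{ni}P_{mj}-P_{nj}P_{mi}]}{\lambda_{ij}}\;}\tag{6}$$

*More generally, for functions $f,g$ which may depend on the spectrum,*

$$\mathbb E_\lambda[f(H)_{nm}\,g(H)_{mn}]=\frac v\Delta\sum_{i\neq j}\mathbb E_\lambda[P_{ni}P_{mj}]\,\frac{(f_i-f_j)(g_i-g_j)}{\lambda_{ij}}.\tag{7}$$

Replacing each $P_{ai}$ in (6) by its Lorentzian mean gives the main formula of [10], up to a misprinted index there. For the GUE, finite $N$ formulas for all such moments were found by Eynard and Prats Ferrer [13], and we claim no novelty for (6) in that case.

*Proof.* First let $f,g$ be polynomials, and take $X=[e_{mn},f(H)]$.

- Since $f(H)$ commutes with $H$, we have $\operatorname{Tr}(WX)=[f(H),W]_{nm}=\Delta f(H)_{nm}$.
- By (3), both $\sum_\alpha B_\alpha\partial_\alpha H^k$ and $\sum_\alpha(\partial_\alpha H^k)B_\alpha$ equal $\sum_{r+s=k-1}(\operatorname{Tr}H^r+\kappa H^r)H^s$. The second term of $\mathcal D(X)$ thus vanishes, and $\mathcal D(X)=\Delta f(H)_{nm}$.
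- The direction $Y=X+\kappa X^T=[e_{mn}-\kappa e_{nm},f(H)]$ satisfies $\partial_Y\operatorname{Tr}H^k=0$ for every $k$.
- By the divided difference formula,
$$\partial_Y\,g(H)_{mn}=\sum_{i\ne j}\frac{(g_i-g_j)(f_j-f_i)}{\lambda_{ij}}\Big(P_{mi}P_{nj}-\kappa\,(q_i)_{mn}(q_j)_{mn}\Big).$$
The terms containing $\kappa$ cancel under $i\leftrightarrow j$.

Apply (4) to $F=\Phi\,g(H)_{mn}$, where $\Phi$ is any smooth compactly supported function of $\operatorname{Tr}H,\dots,\operatorname{Tr}H^N$. This proves (7) almost surely for all monomials at once. Interpolation on the spectrum extends it to all $f,g$. Taking the indicator functions of $\lambda_i$ and $\lambda_j$ gives (6). ∎

The right side of (7) is symmetric in $f$ and $g$. Hence $\mathbb E|f(H)_{nm}|^2=\mathbb E|f(H)_{mn}|^2$, and $p(t):=p_{nm}(t)=p_{mn}(t)$ is even in $t$.

#### 3. The transition probability before the time $1/\eta$

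**Proposition 2.** *For all $t\ge0$,*

$$\boxed{\;\frac{v}{\Delta^2}\,\big|\mathbb E[(U_t)_{nn}-(U_t)_{mm}]\big|^2\;\le\;p(t)\;\le\;\frac{4v}{\Delta^2}\,e^{6\eta t}\;}\tag{8}$$

Taking $t=\pi/\Delta$ and $v\to0$ in the lower bound shows that the constant $4$ cannot be reduced.

*Proof.* Let $A_t=(U_t)_{nm}$. With $g(x)=x$, Eq. (7) reads $\Delta\,\mathbb E[A_tW_{mn}]=v\,\mathbb E[(U_t)_{nn}-(U_t)_{mm}]$. The Cauchy–Schwarz inequality gives the lower bound.

For the upper bound, split the amplitude as

$$\Delta A_t=a_t-b_t,\qquad a_t=\mathcal D(e_{mn}U_t),\quad b_t=\mathcal D(U_te_{mn}),$$

and put $c_t=(a_t+b_t)/2$. In the Appendix we evaluate (5) and find that $\mathbb E|a_t|^2$ and $\mathbb E|b_t|^2$ are both equal to

$$S(t)=v+2\kappa v\int_0^t\operatorname{Im}\mathbb E[c_s\bar A_s]\,ds+2(1+\kappa)v^2\int_0^t(t-s)\,p(s)\,ds.\tag{9}$$

By the parallelogram law, $S=\mathbb E|c|^2+\Delta^2p/4$. Thus $p\le4S/\Delta^2$ and $|\mathbb E[c\bar A]|\le S/\Delta$, so that

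$$S(t)\le v+2\eta\int_0^tS(s)\,ds+16\eta^2\int_0^t(t-s)S(s)\,ds.$$

The function $ve^{6\eta t}$ satisfies the reverse inequality, because $2/6+16/36<1$. Gronwall's comparison gives $S(t)\le ve^{6\eta t}$. ∎

Let $G=(H-z)^{-1}$ with $z=x+iy$, $y>0$. Plancherel's theorem and (8) give

$$\int\mathbb E|G_{nm}|^2dx=2\pi\int_0^\infty e^{-2yt}p(t)\,dt\le\frac{8\pi v}{\Delta^2y}\qquad(y\ge6\eta).\tag{10}$$

## III. Products of Green functions and the bound at all times

By (7), $p(t)$ is $v/\Delta$ times a Hilbert transform pairing between the local densities of states of $\phi_n$ and $\phi_m$. We must show that this pairing is $O(1/\Delta)$, however fast $e^{-it\lambda}$ oscillates.

The idea is that both states see nearly the same self-energy, so they cannot be resonant at the same energy. If the self-energies were exactly equal, the two spectral measures would be related by a rank one perturbation of size $\Delta$. The Hilbert transform between such measures is known to be bounded [14]. We do not use that result, and control instead the region where fluctuations spoil this picture.

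### A. Product of the two local densities of states

Let $u_a(z)=\operatorname{Im}G_{aa}(z)$, so that $\int u_a\,dx=\pi$, and set $y_0=144\,\eta$.

**Proposition 3.** *For $y\ge y_0$,*

$$\int\mathbb E\big[u_nu_m\,\mathbf 1\{\Delta^2u_nu_m>36\}\big]\,dx\le\frac C\Delta\sqrt{\frac\eta y},\qquad\quad\int\mathbb E[u_nu_m]\,dx\le\frac C\Delta.\tag{11}$$

The second bound follows from the first, since $u_nu_m\le3(u_n+u_m)/\Delta$ wherever $\Delta^2u_nu_m\le36$. To prove the first, define the non random quantities

$$\omega=z+v\operatorname{Tr}(H'-z)^{-1},\qquad\gamma=\operatorname{Im}\omega,\qquad K=\sqrt{y/\eta}\ge12,\qquad\ell=\frac vy=\frac{\Delta}{K^2}.$$

Each level of $H'$ contributes at most $\ell$ to the width $\gamma$. We treat the energies $x$ with $\gamma\le K\ell$ and those with $\gamma>K\ell$ separately.

We will use the identity $\|G\phi_a\|^2=\|G^*\phi_a\|^2=u_a/y$. It implies that removing the row and column $a$ changes the trace of a resolvent by $|(G^2)_{aa}/G_{aa}|\le1/y$.

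#### 1. Small width: $\gamma\le K\ell$

Put $\Omega=z+v\operatorname{Tr}G$, so that $\operatorname{Im}\Omega\le\gamma+2\ell$. For $X=e_{nn}G$, Eq. (3) gives

$$\mathcal D(X)=1-(\epsilon_n-\Omega)G_{nn}+\kappa v\,(G^2)_{nn}.$$

We apply (4) with $F=u_m$. Let $R=\operatorname{Im}G=yG^*G$, so that $\partial_YR=-RYG-G^*YR$. Then

$$-\partial_{X+\kappa X^T}u_m=R_{mn}(G^2)_{nm}+\overline{G_{nm}}\,(GR)_{nm}+\kappa\big[(RG)_{mn}G_{nm}+(G^*G)_{mn}R_{nm}\big].$$

The $(a,b)$ entry of each of $G^2$, $G^*G$, $GR$ and $R/y$ has modulus at most $\sqrt{u_au_b}/y$. The imaginary part of (4) therefore gives

$$\begin{aligned}\Big|\mathbb E\big[(\epsilon_n-\operatorname{Re}\Omega)u_nu_m-\operatorname{Im}\Omega\;u_m\operatorname{Re}G_{nn}\big]\Big|&\le\ell\,\mathbb E\big[3u_nu_m+2|G_{nm}|\sqrt{u_nu_m}\big]\\&\le\ell\,\mathbb E\big[4u_nu_m+|G_{nm}|^2\big].\end{aligned}$$

Subtracting the same expression with $n$ and $m$ exchanged eliminates $\operatorname{Re}\Omega$. The remaining combination is given by (7) with $f(\lambda)=(\lambda-z)^{-1}$ and $g=\bar f$:

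$$\mathbb E_\lambda[u_m\operatorname{Re}G_{nn}-u_n\operatorname{Re}G_{mm}]=\frac\Delta\ell\,\mathbb E_\lambda|G_{nm}|^2 .$$

Since $\Omega$ depends only on the spectrum, we obtain

$$\mathbb E[u_nu_m]\le\Big(\frac\gamma\ell+2\Big)\mathbb E|G_{nm}|^2+\frac1{K^2}\,\mathbb E\big[8u_nu_m+2|G_{nm}|^2\big].$$

For $\gamma\le K\ell$ this implies $\mathbb E[u_nu_m]\le CK\,\mathbb E|G_{nm}|^2$. By (10), these energies contribute at most $CK\ell/\Delta^2=C/(K\Delta)$ to the first integral in (11).

#### 2. Large width: $\gamma>K\ell$

Let $M$ be the $2\times2$ block of $G$ on $\{n,m\}$. The Schur complement formula gives $M^{-1}=M_0^{-1}+\Xi$, with

$$M_0=\operatorname{diag}\Big(\frac1{\epsilon_n-\omega},\frac1{\epsilon_m-\omega}\Big),\qquad\Xi=W_{\{n,m\}}-\sum_k\frac{\xi_k\xi_k^*-v}{\mu_k-z}.$$

Here the $\mu_k$ are the eigenvalues of $H'$. The couplings $\xi_k$ to its eigenvectors are independent centered Gaussian 2-vectors with $\mathbb E\,\xi_k\xi_k^*=v\mathbb 1$.

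**Size of the fluctuation.** By independence,

$$\mathbb E\|\Xi\|^2\le C\Big(v+v^2\sum_k|\mu_k-z|^{-2}\Big)=C\ell\gamma.$$

A Gaussian polynomial $Z$ of degree at most two satisfies $\|Z\|_{L^r}\le(r-1)\|Z\|_{L^2}$ for $r\ge2$ [15]. Hence

$$\big(\mathbb E\|\Xi\|^{12}\big)^{1/12}\le C\sqrt{\ell\gamma}\le C\gamma/\sqrt K.\tag{12}$$

**Small fluctuations.** Suppose $\|\Xi\|\le\gamma/2$. We have $\|M_0\|\le1/\gamma$ and

$$M=M_0(1+\Xi M_0)^{-1},\qquad\operatorname{Im}M=M(\gamma-\operatorname{Im}\Xi)M^*.$$

Row $a$ of $M$ thus has norm at most $2/|\epsilon_a-\omega|$, and $u_a\le6\gamma/|\epsilon_a-\omega|^2$ for $a=n,m$. Moreover,

$$\gamma\Delta=\operatorname{Im}\big[(\epsilon_n-\omega)\overline{(\epsilon_m-\omega)}\big]\le|\epsilon_n-\omega|\,|\epsilon_m-\omega|.$$

It follows that $\Delta^2u_nu_m\le36$. Only the event $\|\Xi\|>\gamma/2$ therefore contributes to the first integral in (11).

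**A moment bound.** We claim that $\mathbb E\,u_a^4\le C\gamma^{-4}$ for $a=n,m$. Condition on the matrix with only the row and column $a$ removed. The Schur formula gives $u_a\le|G_{aa}|\le1/T$, where $T=y+\sum_kd_k|\chi_k|^2$. The $\chi_k$ are independent standard real or complex Gaussians, and $0\le d_k\le\ell$. The conditional mean satisfies $\bar T=y+\sum_kd_k\ge\gamma-\ell\ge10\ell$. By concavity of the logarithm, for $s\ge0$ the conditional Laplace transform of $T$ is at most

$$e^{-sy}\prod_k(1+2sd_k)^{-1/2}\le(1+2s\ell)^{-\bar T/(2\ell)}\le(1+s\bar T/5)^{-5}.$$

The claim follows from $T^{-4}=\frac16\int_0^\infty s^3e^{-sT}ds$.

**Large fluctuations.** In all cases,

$$u_nu_m\le4\|M_0\|^2\big(1+\|\Xi\|^2u_nu_m\big).$$

This is trivial if $\|\Xi\|\|M_0\|>1/2$, and otherwise it follows from $\|M\|\le2\|M_0\|$. Bound the indicator of $\|\Xi\|>\gamma/2$ by $(2\|\Xi\|/\gamma)^4$. Hölder's inequality, (12) and the moment bound then give

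$$\mathbb E\big[u_nu_m\mathbf 1\{\|\Xi\|>\gamma/2\}\big]\le\frac{C}{K^2}\|M_0\|^2\le\frac{C}{K^3\ell}\operatorname{Im}\operatorname{Tr}M_0 .$$

Each $(\epsilon_a-\omega)^{-1}$ is the Green function of a level $\epsilon_a$ coupled with amplitude $\sqrt v$ to every $\mu_k$. Hence $\int\operatorname{Im}\operatorname{Tr}M_0\,dx=2\pi$. These energies contribute at most $C/(K^3\ell)=C/(K\Delta)$, which proves Proposition 3. ∎

### B. A Hilbert transform inequality with a remainder

A uniform bound on $u_nu_m$ would be the Poisson $A_2$ condition of harmonic analysis. The next lemma adapts the Bellman function argument of Nazarov, Treil and Volberg [16], keeping track of the set where that condition fails.

**Lemma 4.** *Let $\nu_1,\nu_2$ be finitely supported positive measures on $\mathbb R$, of mass at most one. Put $F_k(z)=\int(s-z)^{-1}d\nu_k(s)$ and $w_k=\operatorname{Im}F_k$. For any $\theta,y_0>0$ and any complex functions with $|f|,|g|\le1$,*

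$$\left|\iint\frac{f(s)g(s')\,d\nu_1(s)\,d\nu_2(s')}{s'-s+2iy_0}\right|\le C\left[\theta+\int(w_1w_2)(x+iy_0)\,dx+\int_{y_0}^\infty\!\!\int w_1w_2\,\mathbf 1\{w_1w_2>\theta^2\}\,\frac{dx\,dy}{y}\right].\tag{13}$$

*Proof.* Each of $f$ and $g$ is a combination of four functions with values in $[0,1]$, and the right side increases with the measures. We may therefore assume that $f=g=1$ and that both measures are nonzero.

By residues, $\int F_1F_2\,dx=0$ and

$$I(y):=\int F_1\overline{F_2}\,dx=\iint\frac{2\pi i\;d\nu_1(s)\,d\nu_2(s')}{s'-s+2iy}.$$

In particular, $\operatorname{Re}I(y)=2\int w_1w_2\,dx$. Since $\nabla^2(F_1\overline{F_2})=4F_1'\overline{F_2'}$, and since $I$ and $yI'$ vanish at infinity,

$$I(y_0)=4\int_{y_0}^\infty\!\!\int F_1'\overline{F_2'}\,(y-y_0)\,dx\,dy.$$

This integral converges absolutely, because $|F_k'|=|\nabla w_k|\le w_k/y$ and $\int w_1w_2\,dx\le\pi/y$. Consequently,

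$$|I(y_0)|\le\operatorname{Re}I(y_0)+4\int_{y_0}^\infty\!\!\int\Psi\,(y-y_0)\,dx\,dy,\qquad\Psi=|\nabla w_1||\nabla w_2|-\nabla w_1\cdot\nabla w_2.\tag{14}$$

The $w_k$ are positive and harmonic, so

$$-\nabla^2\sqrt{w_1w_2}=\frac{\sqrt{w_1w_2}}4\left|\frac{\nabla w_1}{w_1}-\frac{\nabla w_2}{w_2}\right|^2\ge\frac{\Psi}{2\sqrt{w_1w_2}}\ge0.$$

We use this where $w_1w_2\le\theta^2$, and the gradient bound elsewhere:

$$\Psi\le-2\theta\,\nabla^2\sqrt{w_1w_2}+\frac{2w_1w_2}{y^2}\,\mathbf 1\{w_1w_2>\theta^2\}.\tag{15}$$

Let $V(y)=\int\sqrt{w_1w_2}\,dx$, which lies in $[0,\pi]$. The integrand and its first two derivatives are $O(x^{-2})$, locally uniformly in $y$. Hence $V''=\int\nabla^2\sqrt{w_1w_2}\,dx\le0$. Being concave and bounded on $(0,\infty)$, $V$ is nondecreasing. For every $y_1>y_0$,

$$-\int_{y_0}^{y_1}(y-y_0)V''(y)\,dy=V(y_1)-V(y_0)-(y_1-y_0)V'(y_1)\le\pi .$$

Inserting (15) into (14) proves (13). ∎

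### C. Fourth order statistics at all times

#### 1. Main result

**Theorem.** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $v>0$ and $H_0$ be arbitrary, let $W$ be GOE or GUE as in Sec. II A 1, and let $\epsilon_n\ne\epsilon_m$. For every Borel function with $|f|\le1$,*

$$\boxed{\;\mathbb E\,\big|\langle\phi_n|f(H_0+W)|\phi_m\rangle\big|^2\le\frac{C\,v}{(\epsilon_n-\epsilon_m)^2}\;}\tag{16}$$

*The function $f$ may depend measurably on the dressed spectrum. The bound also holds when the block $H'$ is any fixed Hermitian matrix, real in the GOE case.*

The choice $f(\lambda)=e^{-it\lambda}$ gives (1).

*Proof.* By symmetry we may assume $\Delta>0$. Equations (6) and (7) give

$$\mathbb E_\lambda|f(H)_{nm}|^2=-\frac12\sum_{i\ne j}|f_i-f_j|^2\,\mathbb E_\lambda Q_{ij}\left(\frac{4y_0^2}{\lambda_{ij}^2+4y_0^2}+\frac{\lambda_{ij}^2}{\lambda_{ij}^2+4y_0^2}\right),$$

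where the bracket equals one and $y_0=144\eta$. We bound its two contributions separately.

- **Close levels.** By (2), the first contribution is at most
$$2\,\mathbb E_\lambda\sum_{i,j}P_{ni}P_{mj}\frac{4y_0^2}{\lambda_{ij}^2+4y_0^2}=\frac{4y_0}\pi\,\mathbb E_\lambda\int(u_nu_m)(x+iy_0)\,dx.$$
By (11), its mean is at most $Cy_0/\Delta\le Cv/\Delta^2$.

- **Distant levels.** By (6), the second contribution equals
$$-\frac v\Delta\,\mathbb E_\lambda\operatorname{Re}\sum_{i,j}\frac{P_{ni}P_{mj}\,|f_i-f_j|^2}{\lambda_j-\lambda_i+2iy_0}.$$
Expand $|f_i-f_j|^2$ into four products of a function of $\lambda_i$ and a function of $\lambda_j$. For each realization of $H$, apply Lemma 4 with $\nu_1=\sum_iP_{ni}\delta_{\lambda_i}$, $\nu_2=\sum_jP_{mj}\delta_{\lambda_j}$ and $\theta=6/\Delta$. By (11), the mean of this contribution is at most
$$\frac{Cv}\Delta\left[\frac1\Delta+\frac1\Delta\int_{y_0}^\infty\sqrt{\frac\eta y}\,\frac{dy}y\right]\le\frac{Cv}{\Delta^2}.$$

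Adding the two bounds proves (16). ∎

#### 2. Eigenvectors and energy shells

We now average over the full GOE or GUE, so the spectrum is almost surely simple. The time average of (1) bounds the extent to which two bare states share the same dressed eigenvectors:

$$\mathbb E\sum_i|\langle\phi_n|\psi_i\rangle|^2\,|\langle\phi_m|\psi_i\rangle|^2\le\frac{Cv}{(\epsilon_n-\epsilon_m)^2}.$$

The Theorem also shows that the bare energy is conserved forever, to within the golden rule width.

**Corollary.** *Suppose that every half-open interval of length $L$ contains at most $L/D$ bare levels, and put $\Gamma=2\pi v/D$. Let $\varrho$ be a deterministic density matrix supported on bare energies in a set $\mathcal S$. Let $\Pi$ project on the bare levels at distance at least $L$ from $\mathcal S$. Then*

$$\sup_{t}\;\mathbb E\operatorname{Tr}\big(\Pi\,U_t\varrho\,U_t^*\big)\le C\,\frac\Gamma L .$$

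*Proof.* The law of $H$ is invariant under $\phi_n\to-\phi_n$. Hence $\mathbb E[(U_t)_{mn}\overline{(U_t)_{mn'}}]=0$ for distinct $m,n,n'$. The expectation therefore equals $\sum_n\varrho_{nn}\sum_m\Pi_{mm}\,p_{mn}(t)$. By (1), each inner sum with $\varrho_{nn}\ne0$ is at most $2Cv\sum_{k\ge1}(L/D)(kL)^{-2}$. ∎

Neither $N$ nor $\|W\|$ appears in this bound, and no spectral gap is assumed.

#### 3. Other statistics for $W$

The Theorem does not extend to the randomly rotated interactions also discussed in [10]. Let $\chi$ be uniform on the unit sphere of $\mathbb C^N$, and take, with an independent fair sign,

$$W=\pm\sqrt N\,|\chi\rangle\langle\chi|,\qquad H_0=\operatorname{diag}(\sqrt N+1,\ \sqrt N-1,\ 0,\dots,0).$$

This $W$ is centered and unitarily invariant, with $v=1/(N+1)$. The span of $\phi_1$, $\phi_2$ and $\chi$ is invariant under $H$. For the plus sign, and in the Gram–Schmidt basis of this span, $H-\sqrt N$ converges in law to

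$$\begin{pmatrix}1&0&\zeta_1\\0&-1&\zeta_2\\\bar\zeta_1&\bar\zeta_2&0\end{pmatrix},$$

with independent standard complex Gaussians $\zeta_1,\zeta_2$. The transition amplitude between the first two states of this matrix is $-t^2\zeta_1\bar\zeta_2/2+O(t^3)$. Thus $\liminf_Np_{12}(t)>0$ for some fixed $t$, and (1) fails by a factor of order $N$.

## IV. Conclusion

For a GOE or GUE interaction, no arrangement of the other levels and no waiting time can raise a mean transition probability above a fixed multiple of $v/\Delta^2$. Only the two rows of $W$ attached to the initial and final states need to be random. The best constant in (1) is at least $4$, and $4+o(1)$ suffices for $t=o(\Delta/v)$. We have not determined whether $4$ suffices at all times, nor whether (1) holds for non Gaussian Wigner matrices.

## Appendix: derivation of Eq. (9)

Duhamel's formula reads $\partial_\alpha U_t=-i\int_0^tU_sB_\alpha U_{t-s}\,ds$. With (3), it gives

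$$a_t=(U_tW)_{nm}-vh_t,\qquad b_t=(WU_t)_{nm}-vh_t,\qquad h_t=-i\int_0^t\operatorname{Tr}(U_{t-s})A_s\,ds-i\kappa tA_t.$$

In particular $a_t-b_t=\Delta A_t$. Hence $J(t)=\operatorname{Im}\mathbb E[c_t\bar A_t]$ is unchanged if $c_t$ is replaced by $a_t$ or $b_t$.

Apply (5) to $X=e_{mn}U_t$. The first sum equals $1+\kappa|A_t|^2$. The second is the integral over $s,r\in[0,t]$ of

$$\sum_{\alpha,\beta}\big(U_sB_\alpha U_{t-s}B_\beta\,e_{mm}B_\alpha U_{r-t}B_\beta U_{-r}\big)_{nn}.$$

We sum over $\alpha$ with (3), recalling that $U_s^T=U_s$ when $\kappa=1$. This gives

$$\sum_\beta\Big[\operatorname{Tr}(e_{mm}U_{t-s}B_\beta)\,(U_{s+r-t}B_\beta U_{-r})_{nn}+\kappa\,(U_se_{mm}B_\beta U_{r-s}B_\beta U_{-r})_{nn}\Big].$$

The sum over $\beta$ then gives

$$|A_{s+r-t}|^2+\kappa\Big(|A_r|^2+|A_s|^2+\operatorname{Tr}(U_{r-s})A_s\bar A_r\Big).$$

Put $\Theta(t)=\mathbb E\int_0^t\!\int_0^t\operatorname{Tr}(U_{r-s})A_s\bar A_r\,ds\,dr$. Since $p$ is even,

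$$\mathbb E|a_t|^2=v+2v^2\int_0^t(t-s)p(s)\,ds+\kappa v\Big[p(t)+v\Theta(t)+2vt\int_0^tp(s)\,ds\Big].\tag{17}$$

The trace term is eliminated with the Schrödinger equation:

$$\dot p=2\operatorname{Im}\mathbb E[(U_tW)_{nm}\bar A_t]=2J+2v\operatorname{Im}\mathbb E[h_t\bar A_t]=2J-v\dot\Theta-2\kappa vt\,p.$$

Thus $p+v\Theta=2\int_0^tJ\,ds-2\kappa v\int_0^ts\,p(s)\,ds$. Substituting in (17) gives $\mathbb E|a_t|^2=S(t)$.

This calculation is also valid for negative $t$, and with $n$ and $m$ exchanged. Under $(n,m,t)\to(m,n,-t)$, the quantities $a_t$ and $A_t$ become $\bar b_t$ and $\bar A_t$. Both $J$ and $ds$ then change sign, so the right side of (9) is unchanged. Hence $\mathbb E|b_t|^2=S(t)$. ∎
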